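# Cartesian Genetic Programming Evolves Conjunctions in Nearly Cubic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Kalkreuth and Opris proved that the (1+1) CGP with single active-gene mutation builds a conjunction of $n$ inputs from $D\ge n-1$ gates in $O(nD^4)$ expected fitness evaluations, and in $O(nD^5)$ under strict selection. We improve the first bound to $O(nD^2\log D)$, for the same algorithm and every initial program. For $D=n+O(1)$, a worst-case lower bound of $\Omega(n^3)$ shows that this is optimal up to the logarithm. For strict selection, we show that the worst-case expected runtime is $n^4D^2/(D-n+2)$ up to a factor $O(\log n)$, for all $D\le 2^{n^{1/4}}$. The main proof tracks the mutations that accumulate in inactive genes over many generations.

## 1 Introduction

Genetic Programming (GP) searches for programs that fit input-output examples by repeated variation and selection. In Tree-based GP (TGP), a program is an expression tree. In Cartesian GP (CGP) [9], it is a directed acyclic graph encoded by a fixed number of genes. Some of these genes are inactive, meaning that the output does not depend on them. They can change at no cost in fitness and be put to use later. This paper measures the resulting speedup for conjunctions.

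Dang, Kalkreuth and Opris [1] gave the first runtime analysis of CGP on this problem. They studied the (1+1) CGP, which accepts offspring of equal fitness, and the (1+1) CGP\*, which does not. To our knowledge, their bounds are the best known.

**Our contribution:** We keep the algorithms, mutation operator and fitness function of [1]. With $M:=D-n+2$, the bounds on the expected number of fitness evaluations compare as follows.

| | Dang et al. [1] | This paper |
|---|---|---|
| (1+1) CGP, upper | $O(nD^4)$ | $O(nD^2\log D)$ (Theorem 9) |
| (1+1) CGP, lower | none | $\Omega(n^3/M)$ for $D=O(n)$ (Theorem 10) |
| (1+1) CGP\*, upper | $O(nD^5)$ | $O\big(n^4D^2\log(1+\min\{M,n\})/M\big)$ (Theorem 3) |
| (1+1) CGP\*, lower | $\Omega(n^6)$ for $D=n-1$ | $\Omega(n^4D^2/M)$ for $D\le 2^{n^{1/4}}$ (Theorem 4) |

The upper bounds hold for every initial program, and hence for random initialisation. As in [1], the lower bounds are for worst-case initial programs.

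Our main result is Theorem 9. It gains a factor $D^2/\log D$ for every $D$, so for $D=O(n)$ the guarantee drops from $O(n^5)$ to $O(n^3\log n)$. The analysis in [1] waits for a single mutation that both prepares an inactive gate and activates it. We let the preparation happen in earlier generations. The difficulty is that inactive genes need not be random, because they may come from the initial program or from parts that were once active. A potential function bounds this interference.

**Related work:** Experiments have long suggested that CGP profits from redundant genes [8]. Turner and Miller [10] isolated the benefit of drift in inactive genes, which is the effect behind Theorem 9.

Mambrini and Oliveto [7] proved that simple TGP systems evolve conjunctions in $O(n\log n)$ expected evaluations. Other mutation operators and larger function sets were treated in [3, 6]. For CGP, Kalkreuth and Droschinsky [5] analysed problems with one function node, and Dang et al. [2] recently analysed the Max problem.

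We take several ideas from [1]: the fitness levels, the distinction between programs with and without a redundant connection, the insertion of an inactive gate into a connection, and the use of initial programs whose active gates come first. Poissonisation and deferred decisions, which we also use, are standard techniques.

## 2 Preliminaries

Throughout, $n\ge2$, $D\ge n-1$, $N:=n+D=\Theta(D)$ and $M:=D-n+2$. We write $\ln^+z:=\max\{\ln z,0\}$. Two standard probabilistic tools are stated in the appendix.

### 2.1 Cartesian Genetic Programming

The *nodes* of a program are the inputs $x_1,\dots,x_n$ and the AND gates $1,\dots,D$. Gate $j$ has a first and a second connection gene, both at *position* $j$. The output gene has position $D+1$. The words "above" and "below" refer to positions.

A gene $g$ at position $j$ points to an input or to a gate below $j$, so it has $R_g=R_j:=n+j-1$ admissible values. The *cone* of a node consists of the node and everything reachable from it along genes. The nodes reachable from the output gene are *active*, as are their genes and the output gene. An active gene *crosses* an inactive gate $j$ if it lies above $j$ and points to an input or to a gate below $j$. Every path from the output gene to an input contains such a gene.

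In each *step*, the (1+1) CGP mutates its program, evaluates the offspring, and keeps it if it is at least as fit. The (1+1) CGP\* keeps it only if it is strictly fitter. Both use single active-gene mutation (SAM) [4]. SAM repeatedly picks a uniformly random gene and gives it a uniformly random different value, until it has changed a gene that is active in the parent. We omit the function genes, which have only one value here and so neither change nor stop SAM.

**Lemma 1.** *For a parent $P$ with $L$ active genes, SAM is equivalent to the following procedure.*

1. *Draw a duration $\theta$ from the exponential distribution of rate $L$.*
2. *For each inactive gene $g$ and each admissible value, run an independent Poisson process of rate $1/(R_g-1)$ for time $\theta$. Call its points marks. Give each marked gene the value of its last mark, and call the result $P'$.*
3. *Independently, choose an active gene $e$ and a new value $v$, each pair $(e,v)$ having probability $1/(L(R_e-1))$. Redirect $e$ to $v$ in $P'$.*

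*Proof.* Run these Poisson processes for all genes. Each gene then changes at rate 1 to a uniformly random different value, so the sequence of changes is that of SAM. The first change of an active gene occurs after an exponential time of rate $L$. Which change it is does not depend on that time or on the inactive genes. ∎

Given $\theta$, inactive genes are marked independently, each with probability at least $1-e^{-\theta}$, and a marked gene has a uniform value. The total rate of marks on a gene is at most 2. Hence a given gene is marked with unconditional probability at most $2/(L+2)$.

### 2.2 Learning Conjunctions with GP

The target is $\mathrm{AND}_n=x_1\wedge\dots\wedge x_n$. The fitness, to be minimised, counts the errors on the complete truth table. A program with $i$ active inputs makes $2^{n-i}-1$ errors [7, Lemma 1]. We call $i$ its *level* and the other inputs *unused*. Neither algorithm ever lowers its level. At a level $i<n$ we write
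$$k:=n-i,\qquad m:=D-i+1,\qquad\text{so that}\quad k\le m\le N\le 2n+m .$$

A program with $a$ active gates has $2a+1$ active genes, which point to $a+i$ active nodes. Its *excess* is $r:=a+1-i$, and $0\le r\le m$.

If $r=0$, every active node has exactly one active gene pointing to it, its *pointer*, and we call the program a *tree*. A tree has $L=2i-1$ active genes and $m$ inactive gates. Its $i$ active genes that point to inputs are its *leaf genes*.

An active gene is *free* if another active gene has the same value. Redirecting a free gene deactivates nothing.

**Lemma 2.** *From a program with excess $r\ge1$, a step raises the level with probability at least $(r+1)k/(LN)\ge k/(2iN)$.*

*Proof.* At least $r+1$ genes are free, and it suffices to redirect one of them to an unused input. The second inequality uses $L=2i-1+2r$. ∎

## 3 Analysis of Evolving Conjunctions with Strict Selection

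We first count only strict improvements, so the bound applies to both algorithms.

**Theorem 3.** *From any initial program, the (1+1) CGP and the (1+1) CGP\* with SAM fit the complete training set of $\mathrm{AND}_n$ in an expected number of fitness evaluations of*
$$O\!\left(\frac{n^4D^2}{M}\,\log(1+\min\{M,n\})\right).$$

*Proof.* Consider a tree at level $i$, an inactive gate $j$, and a gene $e$ that crosses $j$ and has value $u$. The level rises if the genes of $j$ become $u$ and an unused input, and $e$ is redirected to $j$.

Both genes of $j$ are marked with probability at least $\mathrm E[(1-e^{-\theta})^2]=2/((L+1)(L+2))$. The events for different $j$ are disjoint, and
$$\sum_{j\text{ inactive}}R_j^{-2}\ge\sum_{j=i}^{D}R_j^{-2}\ge\frac1{n+i-1}-\frac1N\ge\frac m{2nN}.$$
So the level rises with probability at least
$$\frac{2k}{(L+1)(L+2)}\cdot\frac1{LN}\cdot\frac m{2nN}\ge\frac{km}{8n^4N^2}.\tag{1}$$
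By Lemma 2, this bound also holds for programs that are not trees. Since $m=M-1+k\ge\max\{M,k\}$, the expected runtime is at most
$$8n^4N^2\sum_{k=1}^{n-1}\frac1{k\max\{M,k\}}\le 8n^4N^2\,\frac{2+\ln\min\{M,n\}}{M}.\qquad∎$$

For strict selection, at most the logarithmic factor can be saved.

**Theorem 4.** *For $n-1\le D\le2^{n^{1/4}}$, there is an initial program from which the (1+1) CGP\* with SAM needs $\Omega(n^4D^2/M)$ expected fitness evaluations.*

*Proof.* Let $n$ be large. Gate 1 points to $x_1$ and $x_2$. For $2\le j\le n-2$, gate $j$ points to gate $j-1$ and to $x_{j+1}$. The output gene points to gate $n-2$. The remaining $M$ gates are called *spare*, and all their genes point to $x_1$.

This program has level $n-1$ and $L=2n-3$, and it is kept until an optimal offspring appears. An optimal offspring needs a spare gate, which only the output gene can activate. The success probability of a step is therefore $\mathrm E[Y]/(L(N-1))$, where $Y$ counts the spare gates $v$ whose cone in $P'$ contains all inputs.

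Summing over spare gates, put
$$S:=\sum R_j^{-2}=O\!\left(\frac M{nN}\right),\qquad H:=\sum R_j^{-1}\le\min\{M/n,\ln N\}.$$
Condition on $\theta$ and put $p:=2\theta$. Call a gene of a spare gate *altered* if its value in $P'$ is not $x_1$. A gene of gate $j$ is altered with probability at most $p$, and takes a prescribed value other than $x_1$ with probability at most $p/R_j$. We split $Y$ into two parts.

**Case 1: the cone of $v$ has at most three altered genes.** At most two of them point to non-spare nodes, since three would require a second spare gate and thus a fourth altered gene. One points to $x_n$. The other must reach both $x_2$ and $x_{n-1}$, so it points to gate $n-2$. Either both belong to $v$, or the third altered gene leads from $v$ to a lower spare gate and they belong to these two gates. The expected number of such $v$ is $O(p^2S+p^3HS)$.

**Case 2: the cone of $v$ has at least four altered genes.** It contains a path of $\ell\ge1$ altered genes from $v$ to $x_n$. The expected number of such paths, over all $v$, is at most $(2pH)^\ell/\ell!$.

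Given a path with $\ell\le3$, examine the rest of the cone gene by gene. Until four altered genes are known, at most four spare gates have been reached. So $4-\ell$ further altered genes must occur among at most eight examined genes, which has probability $O(p^{4-\ell})$. The expected number of $v$ in this case is therefore
$$O\big(p^4(H+H^2+H^3)\big)+(2pH)^4e^{2pH}.$$

Now average over $\theta$. We have $\mathrm E[\theta^b]=O(n^{-b})$ for fixed $b$. Since $H=O(n^{1/4})$, also $\mathrm E[\theta^4e^{4H\theta}]=24L/(L-4H)^5=O(n^{-4})$. Thus
$$\mathrm E[Y]=O\big(n^{-2}S+n^{-4}(H+H^4)\big).$$
If $M\le n$, then $H+H^4=O(M/N)$. Otherwise $N\le3M$ and $H+H^4=O(n)$. In both cases $\mathrm E[Y]=O(M/(n^3N))$, so a step succeeds with probability $O(M/(n^4N^2))$. ∎

## 4 Analysis of Evolving Conjunctions with Non-Strict Selection

Fix a level $i<n$. By Lemma 2, little time is spent on programs that are not trees. We bound how often the (1+1) CGP returns to a tree, and then how long it stays among trees. A *collapse* is a step from a non-tree to a tree of the same level.

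**Lemma 5.** *The expected number of collapses at level $i$ is at most $14m/k$.*

*Proof.* Consider a parent with excess $r\ge1$ and condition on $P'$. Let $q$ be the probability of raising the level. By Lemma 11, it suffices to show that a collapse has probability at most $14mq/k$.

Fix two active genes $f_1,f_2$ with the same value. A collapsing pair $(e,v)$ changes or deactivates some $f\in\{f_1,f_2\}$. So $e$ belongs to the chain $Q(f)$ of genes that lie on every path from the output gene to $f$, including $f$ itself.

Let $b(e)$ be the number of gates reachable from the output without using $e$. It strictly decreases as $e$ moves up $Q(f)$. As the offspring is a tree, $b(e)$ and the number of gates in the cone of $v$ add up to $i-1$. Hence $f$ and $v$ determine $e$.

The pair $(e,v)$ has probability at most $1/(L(R_f-1))$, whereas $f$ is redirected to an unused input with probability $k/(L(R_f-1))$. Each node $v$ therefore contributes at most $q/k$ to the collapse probability. If $m\ge n$, there are $N\le3m$ nodes and we are done.

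Let $m<n$, so that $N\le3n$. The inactive nodes contribute at most $(m+k)q/k\le 2mq/k$. If $v$ is active, nothing is activated and exactly $r$ gates are deactivated. We count these pairs.

* We have $e\ne f$, because $f$ is free. The members of $Q(f)$ below $e$ belong to distinct deactivated gates. This leaves at most $r$ choices of $e$ for each $f$.
* For fixed $e$, the cone of $v$ must be a tree whose leaves are exactly the active inputs that are unreachable without $e$. So no suitable $v$ lies in the cone of another, and none is reachable without $e$. If there are several, they are gates, and choosing one deactivates the others. There are thus at most $r+1$.

These pairs have total probability at most $2r(r+1)/(L(n-1))$. By Lemma 2, this is at most $2rNq/(k(n-1))\le12mq/k$. ∎

Now start from an arbitrary tree at level $i$, and consider the *restricted process*, which accepts only trees at level $i$. A step is an *exit* if its offspring has a higher level, or has level $i$ and is not a tree. Let $\tau$ be the first exit. Before $\tau$, the restricted process coincides with the (1+1) CGP, and $\mathrm E[\tau]<\infty$ by (1).

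In an accepted step $(e,v)$, the subtree under $e$ keeps its number of leaves. The node $v$ must therefore be inactive: an active node outside that subtree would get two pointers, and one strictly inside has too few leaves. There are two kinds of accepted steps.

* A *swap* redirects a leaf gene to an unused input. A step is a swap with probability at least $ik/(LN)\ge k/(2N)$, independently of $\theta$ and the marks.
* A *replacement* redirects $e$ from a gate to an inactive gate.

Given $P'$, let $E_v$ be the set of genes $e$ for which $(e,v)$ is accepted. The subtrees under these genes have equally many leaves, so they are disjoint. This gives the following fact.

> **(F)** Given $P'$ and $v$, at most one accepted pair $(e,v)$ changes or deactivates a given active gene.

Any pair $(e,v)$ has probability at most $1/(L(n-1))$ if $v$ is an input, and at most $1/(L(n+v-1))$ if $v$ is a gate. Summed over the inactive nodes $v$, these bounds give at most $\eta:=(1+\ln N)/L$. Note that $\eta\ge2/L$.

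The next lemma limits how much replacements can disturb the inactive part before an exit.

**Lemma 6.** *Let $K$ be the number of gate activations before $\tau$, counted with repetition. Then $\mathrm E[K]=O(N\log N)$.*

*Proof.* For a node $y$ of a tree program, let $c(y)$ be the lowest inactive gate pointing to $y$, or $\infty$ if there is none. We define the *partners* of $y$ as follows.

* If $y$ is active, its pointer is a partner if it lies above $c(y)$.
* If $y$ is an unused input, every leaf gene above $c(y)$ is a partner.
* An inactive gate has no partners.

Let $\lambda(y)$ be the number of partners of $y$, and put
$$\Lambda:=\sum_y\lambda(y),\qquad\Phi:=\sum_y\ln(1+\lambda(y))\in[0,N\ln n].$$
Redirecting a partner of $y$ to $c(y)$ keeps all active gates, adds another, and does not lower the level. It is therefore an exit. Each such pair arises from at most two nodes $y$, so
$$\Pr(\text{exit}\mid P')\ge\Lambda(P')/(2LN).\tag{2}$$
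We show that $\Phi$ gains $\ln 2$ per activated gate, up to losses controlled by (2).

**From $P$ to $P'$.** For each $y$ with a partner, fix a gene of $c(y)$ that points to $y$. With probability at least $L/(L+2)$ it is unmarked, and then $\lambda(y)$ does not decrease. Hence, given $P$,
$$\mathrm E\big[\max\{\Phi(P)-\Phi(P'),0\}\big]\le\frac{2\Lambda(P)}{L+2}\le\frac2L\,\mathrm E[\Lambda(P')]\le\eta\,\mathrm E[\Lambda(P')].\tag{3}$$

**From $P'$ to an accepted offspring $P''$.** From here on, $\lambda$ and $c$ refer to $P'$. For a gate $v$, order $E_v=\{e_1,e_2,\dots\}$ by decreasing position of the highest leaf gene in the corresponding subtree. The replacement $(e_l,v)$ has *rank* $l$. We charge each node $y$:

(a) $2$ for each of its partners that is changed or deactivated;

(b) $\lambda(y)$, if $y$ is the input brought in by a swap;

(c) $\ln^+(2(1+\lambda(y))/l)$, if $y$ is an input with $\lambda(y)\ge1$ brought in by a replacement of rank $l$.

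Let $B$ be the set of activated gates. We claim that
$$\Phi(P'')-\Phi(P')\ge|B|\ln2-(\text{total charge}).\tag{4}$$

If $y$ stays unused, or is active and keeps its pointer, then $c(y)$ stays inactive. So $y$ keeps all untouched partners, and (a) covers any loss. If an active node loses its pointer, (a) covers its whole old term in $\Phi$. Together with (b), this proves (4) for swaps.

In a replacement, $B$ is a binary tree whose genes point to $|B|+1$ distinct nodes outside $B$. We find a gain of $\ln2$, up to charges, for each such node $y$.

*Case 1: $y$ is active in $P'$.* Its old pointer is not $e$, since the number of leaves under $e$ is preserved. So the old pointer now belongs to an inactive gate. If $\lambda(y)=0$, that gate lies below $c(y)$ and hence below the new pointer. The term of $y$ then rises by $\ln2$. If $\lambda(y)=1$, the charge $2\ge2\ln2$ covers both the old term and the required gain.

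*Case 2: $y$ is an unused input in $P'$.* Equally many inputs are brought in and dropped, so we can match $y$ with its own dropped input $y'$. The old pointer of $y'$ now belongs to an inactive gate.

If $\lambda(y)=0$, the new leaf gene of $y$ lies above all old leaf genes. It is then a partner of $y'$ in $P''$, which yields $\ln2$.

If $\lambda(y)\ge1$, we use that the highest leaf genes under $e_1,\dots,e_{l-1}$ are partners of $y'$ in $P''$. The new term of $y'$ minus the old term of $y$ is at least
$$\ln l-\ln(1+\lambda(y))=\ln2-\ln\frac{2(1+\lambda(y))}{l},$$
and (c) covers the shortfall. This proves (4).

**The expected charge.** Condition on $P'$. By (F), charge (a) has expectation at most $2\eta\lambda(y)$. A swap brings in $y$ with probability at most $i/(L(n-1))\le\eta$, so (b) contributes at most $\eta\lambda(y)$. Each $v$ has at most one replacement of each rank, and $\sum_{l\le h}\ln(h/l)=\ln(h^h/h!)\le h$. So (c) contributes at most $2(1+\lambda(y))\eta\le4\eta\lambda(y)$. The expected total is at most $7\eta\Lambda(P')$.

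A rejected step leaves $\Phi$ unchanged, and for it we put $B=\emptyset$. Combining (2), (3) and (4), the change $\Delta\Phi$ in one step satisfies
$$\mathrm E[\Delta\Phi\mid P]\ge\ln2\cdot\mathrm E[|B|\mid P]-16N(1+\ln N)\Pr(\text{exit}\mid P).$$
Summing up to $\tau$ and applying Lemma 11 gives $\ln2\cdot\mathrm E[K]\le N\ln n+16N(1+\ln N)$. ∎

We bound $\mathrm E[\tau]$ in two ways. The first suffices when there are few inactive gates.

**Lemma 7.** *From any tree at level $i$, $\mathrm E[\tau]=O(N^3/k)$.*

*Proof.* A *link* is a pair $(g,f)$ of genes with the same value, where $g$ is inactive and $f$ is active and above $g$.

Given a swap, fix for each inactive gate a gene of the offspring that crosses it. Given $\theta$, the first gene of each inactive gate takes the value of that crossing gene independently, with probability at least $(1-e^{-\theta})/N$. At least one does so with probability at least $m(1-e^{-\theta})/(2N)$. Since $\mathrm E[1-e^{-\theta}]=1/(L+1)$, a step produces a link with probability at least $km/(4(L+1)N^2)$.

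We follow one link at a time. While it exists, a step is an exit with probability at least $1/(3LN)$, by leaving $g$ unmarked and redirecting $f$ to the gate of $g$. By Lemma 11, at most $3LN$ steps are spent following links in expectation.

The link breaks only if an accepted step changes or deactivates $f$, or marks $g$. An accepted step needs $v$ to be one of the $m+k$ inactive nodes. By (F), the link therefore breaks with probability at most
$$\frac{m+k}{L(n-1)}+\frac2L\cdot\frac{m+k}{n-1}\le\frac{6m}{L(n-1)}.$$
So at most $18mN/(n-1)$ followed links break in expectation, and
$$\mathrm E[\tau]\le3LN+\Big(1+\frac{18mN}{n-1}\Big)\frac{4(L+1)N^2}{km}=O(N^3/k).\qquad∎$$

When there are many inactive gates, we use genes whose random values selection has not yet seen.

**Lemma 8.** *There is a constant $C$ such that, if $m\ge C\ln(8N)$, then from any tree at level $i$,*
$$\mathrm E[\tau]=O\!\left(\frac{nN^2}{m}\Big(1+\frac{\log N}{k}\Big)\right).$$

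*Proof.* Put $\gamma:=e^{-24}(1-e^{-1/12})^3/24$ and $C:=2/\gamma$. Call the gates $j>m/6$ *high* and all other nodes *low*. There are $n+\lfloor m/6\rfloor\ge N/6$ low nodes.

**Part 1: a construction of the restricted process.** To *inspect* a gate is to look at its two genes in $P'$. If $v$ is an inactive gate, we inspect the inactive gates of its cone in breadth-first order, stopping after $i$ gates. This decides acceptance. If $i$ gates are inspected, the offspring has too many active gates. Otherwise we know its whole active part.

Prepare an independent *tape*: for each gene $g$ of a gate and each admissible value, a Poisson process of rate $1/(R_g-1)$ on $(0,\infty)$. Keep a *clock* $s$, initially 0. In an accepted step, discard the marks of the inactive genes that were not inspected, use their tape marks in $(s,s+\theta]$ instead, and advance the clock by $\theta$. These are exactly the genes that are inactive in both parent and offspring. The discarded marks had no influence on acceptance, so the law of the process is unchanged.

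A gate becomes *unread* when its first gene is overwritten from the tape. It stays unread, and hence inactive, until it is next inspected.

Let $\mathcal H_t$ record the following for the first $t$ steps: the triples $(\theta,e,v)$, the inspected values, and which genes were overwritten from the tape. This determines the active part and the set of unread gates. The value in the first gene of an unread gate has influenced nothing in this record, so it is uniform given $\mathcal H_t$.

**Part 2: unread gates cause exits.** For an inactive gate $j$, let $\pi_t(j)$ be the probability, given the active part, that $v=j$ in step $t$. It is at least $1/(LN)$ and does not increase with $j$.

At least half of $\pi_t(j)$ comes from genes that cross $j$. Indeed, any other active gene above $j$ points to a gate $w>j$. Map it to the crossing gene reached by taking the second gene of $w$ and then first genes only. This map is injective and lowers the position, so it does not lower the probability of redirection to $j$.

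Let $F_t$ be the event that in step $t$, $v$ is an inactive gate whose first gene in $P'$ equals the old value of $e$. This event is an exit and is determined by $\mathcal H_t$. By uniformity,
$$\Pr(F_t\mid\mathcal H_{t-1})\ge\frac1{2N}\sum_{j\text{ unread}}\pi_t(j).$$
No $F_t$ occurs before step $\tau$, so Lemma 11 gives
$$\mathrm E\Big[\sum_{t\le\tau}\ \sum_{j\text{ unread}}\pi_t(j)\Big]\le2N.\tag{5}$$
Call a step $t\le\tau$ *rich* if it starts with at least $\gamma m$ unread gates, and *poor* otherwise. By (5), the expected number of rich steps is at most $2LN^2/(\gamma m)$.

A step *hits* a high inactive gate $j$ if $v=j$, or if an inspected gene has a mark with value $j$ in that step. The second option requires $v$ to be an inactive gate above $j$. At most $L+1$ genes are inspected, and each is selected before its marks are seen. Given $\theta$, each has such a mark with probability at most $6\theta/N$. So, given the entire past, $j$ is hit with probability at most
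$$\pi_t(j)+m\,\pi_t(j)\,\frac{6(L+1)}{LN}\le13\pi_t(j).$$

An *incident* is the activation of a gate or a hit on an unread high gate. By Lemma 6 and (5), the number $I$ of incidents before $\tau$ satisfies
$$\mathrm E[I]=O(N\log N).\tag{6}$$

**Part 3: the tape supplies unread gates.** For an integer $p\ge0$, let $t_p$ be the step in which the clock first exceeds $p$. Take the parent of that step, advance its inactive genes along the tape to time $p$, and call the result $\tilde P$. The program $\tilde P$ and the event $t_p<\tau$ are jointly independent of the tape after time $p$.

Only the $2m$ inactive genes can point to inactive gates. So in $\tilde P$, at least $m-2m/3-m/6=m/6$ high inactive gates have at most two genes pointing to them. Call such a gate $j$ *lucky* if:

(i) each gene pointing to $j$ in $\tilde P$ has a tape mark with a low value in $(p,p+\frac12]$;

(ii) the first gene of $j$ has a tape mark with a low value in $(p+\frac12,p+1]$;

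(iii) no gene has a tape mark with value $j$ in $(p,p+2]$.

Marks with low values arrive at rate at least $1/6$ on each gene of a high gate. Marks with value $j$ arrive at total rate at most $2D\cdot6/N\le12$. All the conditions, for all $j$, concern disjoint parts of the tape. So these gates are lucky independently, each with probability at least $24\gamma$.

Call $p$ *bad* if fewer than $2\gamma m$ gates are lucky. By Lemma 12,
$$\Pr(p\text{ is bad}\mid t_p<\tau)\le e^{-\gamma m/2}\le\frac1{8N}.\tag{7}$$

Suppose that step $t\le\tau$ starts with the clock in $[p+1,p+2)$. Let $j$ be a lucky gate with no incident in steps $t_p,\dots,t-1$. We show that $j$ is unread at the start of step $t$.

The gate $j$ is inactive throughout these steps, so every gene pointing to it is inactive. A gene can therefore acquire the value $j$ only from the tape, and it follows the tape for as long as it keeps that value. By (i) and (iii), no gene points to $j$ once the clock has reached $p+\frac12$. By (ii), $j$ becomes unread in a step that ends after that time and precedes step $t$. From then on only a hit can cause $j$ to be inspected, and that would be an incident. So $j$ is still unread.

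**Part 4: counting poor steps.** By Part 3, if a poor step starts with the clock in $[p+1,p+2)$, then one of two things holds. Either $p$ is bad, or at least $\gamma m$ incidents occur in steps that end with the clock in $(p,p+2)$. Each incident counts for at most two values of $p$.

By Wald's identity, the final clock value has expectation at most $\mathrm E[\tau]/L$. So the expected number of $p$ with $t_p<\tau$ is at most $1+\mathrm E[\tau]/L$. Using (7) and including $[0,1)$, the expected number of unit clock intervals in which a poor step starts is at most
$$2+\frac{\mathrm E[\tau]}{8NL}+\frac{2\,\mathrm E[I]}{\gamma m}.$$

The durations of swaps are independent and exponential with rate $L$, so advancing the clock by 1 takes at most $L+1=2i$ swaps in expectation. From the first poor step of an interval, the clock thus leaves it within $4iN/k$ expected steps. Altogether,
$$\mathrm E[\tau]\le\frac{2LN^2}{\gamma m}+\frac{4iN}{k}\Big(2+\frac{\mathrm E[\tau]}{8NL}+\frac{2\,\mathrm E[I]}{\gamma m}\Big).$$
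The coefficient of $\mathrm E[\tau]$ on the right is at most $1/2$, and $\mathrm E[\tau]$ is finite. Rearranging and inserting (6) proves the lemma. ∎

We can now prove the main result.

**Theorem 9.** *For every $D\ge n-1$ and every initial program, the (1+1) CGP with SAM fits the complete training set of $\mathrm{AND}_n$ in $O(nD^2\log D)$ expected fitness evaluations. For every integer $\ell\ge1$, it does so within $O(\ell\, nD^2\log D)$ evaluations with probability at least $1-2^{-\ell}$.*

*Proof.* If $m<C\ln(8N)$, then $N\le2n+m$ implies $N=O(n)$. Lemma 7 then gives $\mathrm E[\tau]=O(nN^2/k)=O(nN^2\log N/(km))$. So the bound of Lemma 8 holds for all $m$.

At level $i$, Lemmas 2 and 11 bound the expected time spent on non-trees by $2iN/k$. By Lemma 5, the expected number of stays among trees is at most $1+14m/k\le15m/k$. Our bound on the length of a stay holds for every starting tree. The expected runtime is therefore at most
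$$\sum_{k=1}^{n-1}\left(\frac{2nN}{k}+\frac{15m}{k}\cdot O\Big(\frac{nN^2}{m}\Big(1+\frac{\log N}{k}\Big)\Big)\right)=O(nN^2)\sum_{k=1}^{n-1}\Big(\frac1k+\frac{\log N}{k^2}\Big),$$
which is $O(nD^2\log D)$.

For the tail bound, split the run into blocks of twice this length. By Markov's inequality, each block succeeds with probability at least $1/2$, whatever program it starts from. ∎

For $D=n+O(1)$, the next theorem shows that Theorem 9 is optimal up to the logarithm.

**Theorem 10.** *For $n-1\le D=O(n)$, there is an initial program from which the (1+1) CGP with SAM needs $\Omega(n^3/M)$ expected fitness evaluations.*

*Proof.* Let gates $1,\dots,n-2$ form a balanced binary tree on $x_1,\dots,x_{n-1}$, with the output gene pointing to its root. All genes of the $M$ spare gates point to $x_1$. Let $w(y)$ be the number of paths from a node $y$ to the inputs in $P'$, with $w(y)=1$ for an input.

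Until a spare gate is activated, every accepted step is a swap. Activating one requires a *jump*, by which we mean a step that redirects the output gene to a spare gate $v$ with $w(v)\ge n-1$. It thus suffices to bound the time of the first jump in the process that accepts only swaps.

In that process, condition on all triples $(\theta,e,v)$ and fix a step. The genes of the spare gates in $P'$ are independent, and each is distributed as a mixture of the value $x_1$ and a uniform value.

Put $\mu_y:=\mathrm E[w(y)^2]$, and let $\Sigma_j\ge R_j$ be the sum of $\mu_y$ over the nodes admissible for gate $j$. The tree has at most $2^d$ gates at depth $d$, each with at most $2n/2^d$ leaves. Hence $\Sigma_{n-1}=O(n^2)$. For a spare gate $j$, the inequality $(a+b)^2\le2a^2+2b^2$ gives
$$\mu_j\le4\Big(1+\frac{\Sigma_j}{R_j}\Big)\le\frac{8\Sigma_j}{R_j},\qquad\text{so}\qquad\Sigma_{j+1}\le\Big(1+\frac8n\Big)\Sigma_j .$$
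Since $D=O(n)$, we get $\Sigma_j=O(n^2)$ and $\mu_j=O(n)$ for all spare gates. Markov's inequality gives $\Pr(w(j)\ge n-1)=O(1/n)$.

The output gene is redirected to a spare gate with probability $M/(L(N-1))=O(M/n^2)$. So any given step is a jump with probability $O(M/n^3)$. By a union bound, for a small constant $c>0$, the first $cn^3/M$ steps contain no jump with probability at least $1/2$. ∎

## 5 Conclusions and Discussions

We have reduced the runtime guarantee for the (1+1) CGP on conjunctions from $O(nD^4)$ to $O(nD^2\log D)$. With the minimal number of gates, its worst-case expected runtime lies between $\Omega(n^3)$ and $O(n^3\log n)$, compared with $\Theta(n^6)$ under strict selection. Theorems 4 and 9 separate the worst-case runtimes of the two selection rules for all $D=o(n^3/\log n)$, whereas [1] separates them for $D=n-1$.

The proofs also explain the speedup. Neutral steps that merely swap one input for another carry mutations into the inactive genes, and these prepare the gates that are activated later.

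Several gaps remain. For $D=2n$, our bounds for the (1+1) CGP are $\Omega(n^2)$ and $O(n^3\log n)$, so its dependence on $D$ is not settled. The lower bounds do not cover random initialisation. We have not optimised the constants, and those in Lemma 8 are very large. Incomplete training sets remain open, as in [1].

## A Useful Tools for the Analysis

**Lemma 11.** *Let $(\mathcal F_t)$ be a filtration, let $F_t\in\mathcal F_t$ be events, and let $T$ be the first $t\ge1$ for which $F_t$ occurs. Then $\mathrm E\big[\sum_{t\le T}\Pr(F_t\mid\mathcal F_{t-1})\big]\le1$.*

*Proof.* Since $\{T\ge t\}\in\mathcal F_{t-1}$, the left-hand side equals $\sum_t\Pr(T=t)$. ∎

**Lemma 12 (Chernoff bound).** *If $X$ is a sum of independent Bernoulli variables and $\mathrm E[X]\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$.*
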